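\documentclass[acmsmall,screen,nonacm]{acmart}

\AtEndPreamble{%
  \theoremstyle{acmdefinition}
  \newtheorem{remark}[theorem]{Remark}}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,mathtools}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\low}{\mathrm{low}}

\begin{document}

\title{Progress with Sparse Accumulation: Tight Bounds for Lagrangians Monotone on Both Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Counterexample-guided algorithms avoid cycles by accumulating the answers of their solvers. In the Lagrangian framework of Tsukada, Unno, Padon and Shoham this is a progress theorem: no candidate is visited twice if, on a monotone side, each candidate is the join of all answers so far. The first $n$ rounds then pass $\Theta(n^2)$ answers back to the solvers. We call this count the cost.

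We replace that sufficient condition by an exact one. It characterizes the accumulation schedules, fixed in advance, that make progress on all Lagrangians monotone on both sides. For these Lagrangians, the least cost of a schedule with progress is $\Theta(n\log\log n)$, and it is $(2+o(1))\,n\log_2 n$ if answers must not repeat either. If one solver has at most $N$ answers, whose joins form no chain of more than $h$ elements, the optimal worst-case cost of termination is $\Theta(\min(N\log N,h^2))$, even among adaptive black-box procedures.

For the same Lagrangians we determine how many rounds must be stored for a weaker form of progress, in which all but $\varepsilon n$ of the first $n$ rounds return a new pair of answers. For $n^{-1/5}\le\varepsilon\le 1/2000$, deterministic schedules need $\Theta(\sqrt n)$. Random schedules that the solvers cannot foresee need $\Theta(\varepsilon^{-1}\log^2 n)$ to meet the requirement in expectation.
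\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A verification algorithm often alternates between two solvers. One refutes the current candidate proof, and the other refutes the current candidate counterexample. If the algorithm remembers only the latest answers, it can cycle. The usual remedy is to remember everything on at least one side: CEGAR~\cite{cegar} keeps all predicates, ICE learning~\cite{ice} keeps all examples, and primal-dual Houdini~\cite{pdh} keeps both. As a result, the queries grow in every round.

Tsukada, Unno, Padon and Shoham~\cite{tups} gave a common account of these algorithms. A problem is described by a \emph{Lagrangian} $L(x,y)$, whose sign tells whether the counterexample $x$ defeats the proof $y$ or the reverse, and a single procedure covers all the algorithms above. Their central guarantee is a \emph{progress theorem}~\cite[Theorem~2.9]{tups}. If one side is a join semilattice on which $L$ is suitably monotone, and every answer on that side is joined into the candidate, then no candidate occurs twice. Their termination theorems are derived from it.

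This paper asks how much accumulation is needed. We let a \emph{schedule} prescribe which earlier answers are joined in each call, and we charge a call the number of answers it joins. The procedure of~\cite{tups} has cost $\Theta(n^2)$ over $n$ rounds, and we show that this is unavoidable for schedules that take joins on one side only. However, many Lagrangians are monotone on both sides, or \emph{bimonotone}. Examples from~\cite{tups} are those for Cartesian abstraction, primal-dual Houdini and quantified linear arithmetic. The progress theorem draws no benefit from the second side. We show that it reduces the amortized cost of a round from linear to doubly logarithmic.

The reason is that an answer can stand in for a group of answers on the other side. Suppose that a refinement was computed against a batch of counterexamples. While this refinement stays in the abstraction, no counterexample of the batch can return, so the refinements first found for them can be left out. Applied at several scales, this gives a form of CEGAR for Cartesian abstraction that makes progress with at most $\log_2 t$ refinements in the abstraction of round $t\ge2$ (Example~\ref{eg:cegar}).

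Our contributions, all for bimonotone Lagrangians, are the following.
\begin{enumerate}
\item We give a necessary and sufficient condition for a schedule to guarantee progress (Theorem~\ref{thm:criterion}). The progress theorem of~\cite{tups} is recovered as its one-sided case.
\item We show that the least cost of a schedule with progress is $\Theta(n\log\log n)$ (Theorem~\ref{thm:loglog}). If the answers must also be distinct, it is $(2+o(1))\,n\log_2 n$ (Theorem~\ref{thm:dyadic}).
\item We show that both optimal schedules terminate on exactly the same Lagrangians as full accumulation on both sides (Theorem~\ref{thm:termination}). When one solver has at most $N$ answers, whose joins form no chain of more than $h$ elements, the optimal cost of termination among all black-box procedures is $\Theta(\min(N\log N,h^2))$ (Theorem~\ref{thm:termcost}). For $h=N$ this replaces $N^2$ by $N\log N$.
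\item We determine the storage needed if $\varepsilon n$ of $n$ rounds may repeat an earlier pair of answers, where $n^{-1/5}\le\varepsilon\le1/2000$. It is $\Theta(\sqrt n)$ for deterministic schedules (Theorem~\ref{thm:detstorage}). It is $\Theta(\varepsilon^{-1}\log^2n)$ for random schedules hidden from the solvers, with repetitions counted in expectation (Theorem~\ref{thm:randstorage}).
\end{enumerate}
Cost and storage count answers. They do not measure the size of an individual answer or the running time of a solver, which the abstract framework leaves unspecified.

Section~\ref{sec:setting} introduces schedules. Section~\ref{sec:progress} treats progress, Section~\ref{sec:strong} treats distinct answers and termination, and Section~\ref{sec:storage} treats storage. Section~\ref{sec:related} discusses earlier work. One longer proof is deferred to Appendix~\ref{sec:appx}.

\section{Lagrangians and Accumulation Schedules}\label{sec:setting}

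This section recalls the setting of~\cite{tups} and makes the choice of joins a parameter of the procedure. Intervals are intervals of integers, $\mathbb N$ contains $0$, and logarithms are binary.

\subsection{Lagrangians}

\begin{definition}[Lagrangian~\cite{tups}]
A \emph{Lagrangian} is a function $L\colon X\times Y\to P$, where we take $P$ to be a finite set of integers. We say that $x$ \emph{beats} $y$ if $L(x,y)<0$, and that $y$ \emph{beats} $x$ if $L(x,y)>0$. An element that nothing beats is a \emph{witness}, called \emph{positive} if it lies in $Y$ and \emph{negative} if it lies in $X$. We call $L$ \emph{bimonotone} if $X$ and $Y$ are join semilattices and $L$ is anti-monotone on $X$ and monotone on $Y$.
\qed
\end{definition}

Two elements never beat each other. For a bimonotone Lagrangian, and for $z$ on either side,
\begin{equation}\label{eq:mono}
  z\text{ beats }w,\quad z\sqsubseteq z',\quad w'\sqsubseteq w
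  \qquad\Longrightarrow\qquad z'\text{ beats }w'.
\end{equation}
The \emph{dual solver} takes $\beta\in Y$ and returns some element that beats it, or reports that $\beta$ is a witness. The \emph{primal solver} does the same for $\alpha\in X$. We call the inputs \emph{candidates} and the returned elements \emph{answers}. Unless stated otherwise, a solver may return any valid answer.

\subsection{A Scheduled Primal-Dual Procedure}

\begin{definition}[Schedule]
A \emph{schedule} is a sequence $(A_t,B_t)_{t\ge1}$ with $t\in A_t\subseteq[1,t]$ and $t-1\in B_t\subseteq[0,t-1]$. We put $A_0:=\emptyset$. The \emph{cost} of the schedule is
\[
  \cost(n):=\sum_{t=1}^n\bigl(|A_t|+|B_t|\bigr).
\]
Round $t$ is \emph{full} if $A_t=[1,t]$ and $B_t=[0,t-1]$.
\qed
\end{definition}

For a finite nonempty index set $U$, write $\delta_U:=\bigsqcup_{k\in U}\delta_k$ and $\gamma_U:=\bigsqcup_{j\in U}\gamma_j$. Algorithm~\ref{alg:main} is the procedure determined by a schedule. It returns only witnesses, so it is partially correct for every schedule. The procedure of~\cite{tups} accumulates on $X$ by taking $A_t=[1,t]$ and on $Y$ by taking $B_t=[0,t-1]$. (Its initial value of $\alpha$ can be absorbed into $\delta_1$.)

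\begin{algorithm}[t]
\caption{Primal-dual procedure with schedule $(A_t,B_t)_{t\ge1}$}\label{alg:main}
\begin{algorithmic}[1]
\State let $\gamma_0\in Y$
\For{$t=1,2,\dots$}
  \State $\beta_t\gets\gamma_{B_t}$
  \If{nothing beats $\beta_t$} \Return $\beta_t$ \EndIf
  \State let $\delta_t\in X$ beat $\beta_t$
  \State $\alpha_t\gets\delta_{A_t}$
  \If{nothing beats $\alpha_t$} \Return $\alpha_t$ \EndIf
  \State let $\gamma_t\in Y$ beat $\alpha_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Progress]
A schedule \emph{makes progress} if, in every run on every bimonotone Lagrangian, the $\alpha_t$ are pairwise distinct and the $\beta_t$ are pairwise distinct. It \emph{makes strong progress} if the same also holds for the $\delta_t$ and for the $\gamma_t$.
\qed
\end{definition}

The first of these is the conclusion of the progress theorem of~\cite{tups}.

\section{Progress}\label{sec:progress}

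Progress quantifies over all Lagrangians and all solvers. This section reduces it to a condition on the index sets, and then finds the cheapest way to meet that condition.

\subsection{An Exact Criterion}

\begin{lemma}\label{lem:sep}
Fix a schedule and finite nonempty sets $U,V\subseteq\mathbb N$ with $\max U<\max V$. Consider all runs on bimonotone Lagrangians in which the joins below are defined.
\begin{enumerate}
\item[(a)] $\gamma_U\ne\gamma_V$ in all such runs if and only if $U\subseteq B_k$ for some $j\in V$ and $k\in A_j$.
\item[(b)] Suppose $0\notin U\cup V$. Then $\delta_U\ne\delta_V$ in all such runs if and only if $U\subseteq A_j$ for some $k\in V$ and $j\in B_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $j$ and $k$ exist, and apply~\eqref{eq:mono}. In (a), $\delta_k$ beats $\gamma_U$ while $\gamma_V$ beats $\delta_k$. In (b), $\gamma_j$ beats $\delta_U$ while $\delta_V$ beats $\gamma_j$. So the two joins differ.

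For the converses, define a closure operator on finite subsets of $\mathbb N$ by
\[
  \cl(T):=\begin{cases}T\cup U\cup V&\text{if $U\subseteq T$ or $V\subseteq T$,}\\ T&\text{otherwise.}\end{cases}
\]
Let $\mathcal F$ be the semilattice of finite nonempty subsets of $\mathbb N$ under union. Let $\mathcal C$ be the semilattice of closed members of $\mathcal F$, with join $\cl(T\cup T')$. Note that $\cl(U)=\cl(V)$.

Suppose the condition in (a) fails. Take $X=\mathcal F$ and $Y=\mathcal C$. Let $L(S,T)=-1$ if $T\subseteq\cl(B_k)$ for some $k\in S\setminus\{0\}$, and $L(S,T)=1$ otherwise. This Lagrangian is bimonotone. Put $\delta_k=\{k\}$ and $\gamma_j=\cl(\{j\})$. Then $\beta_k=\cl(B_k)$, so $\delta_k$ beats $\beta_k$.

If $\gamma_j$ did not beat $\alpha_j=A_j$, then $j\in\cl(B_k)$ for some $k\in A_j$. Since $j\ge k>\max B_k$, the set $B_k$ would contain $U$ or $V$, and $j$ would lie in $U\cup V$. If $V\subseteq B_k$, then $j>\max(U\cup V)$, which is impossible. So $U\subseteq B_k$, whence $j>\max U$ and $j\in V$, contrary to assumption. Thus we have an infinite run, and in it $\gamma_U=\cl(U)=\cl(V)=\gamma_V$.

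Suppose the condition in (b) fails. Take $X=\mathcal C$ and $Y=\mathcal F$. Let $L(S,T)=1$ if $S\subseteq\cl(A_j)$ for some $j\in T$, and $L(S,T)=-1$ otherwise. Put $\delta_k=\cl(\{k\})$ and $\gamma_j=\{j\}$. Then $\gamma_j$ beats $\alpha_j=\cl(A_j)$. If $\delta_k$ did not beat $\beta_k=B_k$, then $k\in\cl(A_j)$ for some $j\in B_k$. Since $k$ exceeds every member of $A_j$, the same reasoning gives $U\subseteq A_j$ and $k\in V$, a contradiction. So we have an infinite run with $\delta_U=\delta_V$.
\end{proof}

\begin{theorem}\label{thm:criterion}
A schedule makes progress if and only if, for all $1\le u<t$,
\begin{enumerate}
\item[(P1)] $B_u\subseteq B_k$ for some $j\in B_t$ and $k\in A_j$, and
\item[(P2)] $A_u\subseteq A_j$ for some $k\in A_t$ and $j\in B_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sep}(a) to $(U,V)=(B_u,B_t)$ and Lemma~\ref{lem:sep}(b) to $(U,V)=(A_u,A_t)$.
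\end{proof}

\begin{corollary}\label{cor:onesided}
A schedule with $B_t=\{t-1\}$ for all $t$ makes progress if and only if $A_t=[1,t]$ for all $t$. A schedule with $A_t=\{t\}$ for all $t$ makes progress if and only if $B_t\supseteq[1,t-1]$ for all $t$.
\end{corollary}
\begin{proof}
In the first case (P1) says $u\in A_{t-1}$. If this always holds, (P2) holds with $k=t$ and $j=t-1$. In the second case (P2) says $u\in B_t$, and then (P1) holds with $j=k=u$.
\end{proof}

In these two cases, the first paragraph of the proof of Lemma~\ref{lem:sep} uses no order on the side without joins. So we recover the progress theorem of~\cite{tups} under its own hypothesis, and we see that a one-sided schedule cannot omit any answer.

\subsection{The Optimal Cost}

Condition (P1) asks for a chain of three references from round $t$ back to round $u-1$. This connects progress with three-hop shortcuttings of a path, which have $\Theta(n\log\log n)$ arcs~\cite{as,bts}. The lower bound below is the standard argument for that fact. For the upper bound we arrange the usual square-root decomposition so that it also gives the set inclusions in (P1) and (P2).

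\begin{theorem}\label{thm:loglog}
There is a schedule that makes progress, has infinitely many full rounds, and satisfies $\cost(n)=O(n\log\log n)$. Every schedule that makes progress has $\cost(n)=\Omega(n\log\log n)$.
\end{theorem}
\begin{proof}
Let $b_0=1$, $b_1=2$ and $b_{i+1}=b_i^2$ for $i\ge1$. The \emph{level} of $t\ge1$ is the largest $i$ such that $b_i$ divides $t$. Let $p_i(t)$ be the largest multiple of $b_i$ strictly below $t$. For $t$ of level $i$, put
\[
  Q(t):=[t-b_i,\,t-1]\;\cup\;\{\,j\in[p_{i+1}(t),\,t-1] : b_i\text{ divides }j\,\}\;\cup\;\{\,p_l(t): l\ge0\,\}.
\]
Let $B_t:=Q(t)$ and $A_t:=(Q(t)\cup\{t\})\setminus\{0\}$. Every round $b_i$ is full.

\emph{Cost.} Only $O(\log\log n)$ levels occur in $[1,n]$, and at most $n/b_i$ of these rounds have level $i$. For such a round, the first two parts of $Q(t)$ have at most $b_i+b_{i+1}/b_i\le3b_i$ elements. The third part has $O(\log\log n)$ elements. Summing gives the bound.

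\emph{Nesting.} Let $k$ have level $i$ and let $k-b_i<u\le k$. We claim $B_u\subseteq B_k$ and $A_u\subseteq A_k$. We may assume $u<k$, so the level of $u$ is less than $i$. Then $u$, the first two parts of $Q(u)$, and the points $p_l(u)$ with $l\le i$ all lie in $[k-b_i,k-1]\subseteq Q(k)$. For $l>i$ we have $p_l(u)=p_l(k)$. This proves the claim.

\emph{Progress.} Let $1\le u<t$. Take the largest $i$ such that $[u,t-1]$ contains a multiple of $b_i$, and let $v\le w$ be the first and last such multiples. Both have level $i$. Nesting gives $B_u\subseteq B_v$ and $A_u\subseteq A_v$. Also $w=p_i(t)\in Q(t)$, and either $v=w$ or $v\in Q(w)$. So (P1) holds with $j=w$ and $k=v$. Condition (P2) holds with $j=v$, taking $k=t$ if $v=w$ and $k=w$ otherwise.

\emph{Lower bound.} Given a schedule that makes progress, draw an arc $j\to t$ whenever $t\le n$ and $j\in(A_t\cup B_t)\setminus\{t\}$. There are at most $\cost(n)$ arcs. Any $a<t$ in $[0,n]$ are joined by a path of at most three arcs. Indeed, either $a=t-1$, or (P1) with $u=a+1$ gives $a\to k\to j\to t$, where the middle arc is omitted if $k=j$.

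Let $f(z)$ be the least number of increasing arcs on $z$ consecutive points with this property. The property passes to subintervals. For even $b\ge4$, cut $b^2$ points into $b$ blocks of length $b$, and call a point \emph{local} if all its arcs stay in its block. If at least $b/2$ blocks have no local point, at least $b^2/4$ arcs run between blocks. Otherwise at least $b/2$ blocks have a local point. Any two of these blocks are joined by an arc, because a path between their local points spends its first and last arcs inside them. This gives at least $\binom{b/2}{2}\ge b^2/16$ arcs between blocks.

Hence $f(b^2)\ge bf(b)+b^2/16$, and so $f(b_i)\ge(i-2)b_i/16$. Choose $i$ with $b_i\le n<b_{i+1}$. Then $i>\log\log n$, and $\cost(n)\ge\lfloor n/b_i\rfloor f(b_i)\ge(i-2)n/32$.
\end{proof}

\section{Strong Progress and Termination}\label{sec:strong}

Distinct candidates can be built from repeated answers. To bound the number of rounds by the number of possible answers, we use strong progress. This section determines its cost, including the leading constant, and applies the result to termination.

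\subsection{The Dyadic Schedule}

Let $\low(t)$ be the largest power of two that divides $t$. Define
\[
  D(t):=[t-\low(t)+1,\,t],\qquad E(0):=\emptyset,\qquad E(t):=\{t\}\cup E(t-\low(t)).
\]
The intervals $D(k)$ with $k\in E(t)$ partition $[1,t]$, as in the logarithmic method of Bentley and Saxe~\cite{bs}. The \emph{dyadic schedule} is
\[
  A_t:=E(t)\cup D(t),\qquad B_t:=E(t-1)\cup\{u-1: u\in D(t)\}.
\]
Every round $2^i$ is full. For the lower bounds we use the following form of Hansel's lemma~\cite{hansel}.

\begin{lemma}\label{lem:hansel}
Let $(S_c,T_c)_c$ be a finite family of pairs of disjoint subsets of a set of size $z\ge1$. Call two elements \emph{separated} if, for some $c$, one lies in $S_c$ and the other in $T_c$. If every subset without two separated elements has size at most $p$, then $\sum_c(|S_c|+|T_c|)\ge z\log(z/p)$.
\end{lemma}
\begin{proof}
For each $c$, delete $S_c$ or $T_c$ according to an independent fair coin. At most $p$ elements survive. An element $v$ that occurs in $e(v)$ pairs survives with probability $2^{-e(v)}$. So $\sum_v2^{-e(v)}\le p$, and convexity gives $\sum_ve(v)\ge z\log(z/p)$.
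\end{proof}

\begin{theorem}\label{thm:dyadic}
The dyadic schedule makes strong progress and has $\cost(n)\le2n\log n+O(n)$. Every schedule that makes strong progress has $\cost(n)\ge2n\log n-O(n\log\log n)$.
\end{theorem}
\begin{proof}
With $a=k-\low(k)$, we have $A_k=E(a)\cup[a+1,k]$ and $B_k=E(a)\cup[a,k-1]$. If $u\in D(k)$, then $D(u)\subseteq D(k)$. Moreover $E(v)\subseteq E(a)\cup[a+1,v]$ for $a\le v\le k$. Hence $u\in D(k)$ implies $A_u\subseteq A_k$ and $B_u\subseteq B_k$.

For $1\le u\le t$, choose $k\in E(t)$ with $u\in D(k)$. Then $\delta_k\sqsubseteq\alpha_t$ and $\beta_u\sqsubseteq\beta_k$, so $\alpha_t$ beats $\beta_u$. For $1\le u<t$, choose $j\in E(t-1)$ with $u\in D(j)$. Then $\gamma_j\sqsubseteq\beta_t$ and $\alpha_u\sqsubseteq\alpha_j$, so $\beta_t$ beats $\alpha_u$.

Thus $\beta_t$ beats every earlier $\alpha_u$ and $\delta_u$, whereas $\delta_t$ and $\alpha_t$ beat $\beta_t$. Similarly, $\alpha_t$ beats $\beta_1,\dots,\beta_t$ and $\gamma_0,\dots,\gamma_{t-1}$, whereas $\gamma_t$ and $\beta_{t+1}$ beat $\alpha_t$. This proves strong progress.

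Both $|A_t|$ and $|B_t|$ are at most $|E(t)|+\low(t)$, and $|E(t)|$ is the number of ones in the binary expansion of $t$. Each bit is set in at most $(n+1)/2$ members of $[1,n]$, and $\low(t)=2^i$ for at most $n/2^{i+1}+1/2$ of them. So each of $\sum_{t\le n}|E(t)|$ and $\sum_{t\le n}\low(t)$ is at most $\frac12n\log n+O(n)$. The upper bound follows.

For the lower bound, order $2n$ vertices as $d_1<g_1<\dots<d_n<g_n$, and join $d_k$ to $g_j$ if $k\in A_j$ or $j\in B_k$. This bipartite graph has at most $\cost(n)$ edges. By Lemma~\ref{lem:sep} applied to singletons, any two vertices on one side have a common neighbor that lies between them in the order.

We may assume $\cost(n)\le2n\log n$. Call a vertex \emph{heavy} if its degree exceeds $\Delta=\log^2n$, and \emph{light} otherwise. Each side has at least $n-2n/\log n$ light vertices. To each heavy $d_k$ assign the pair consisting of its earlier and its later light neighbors. Two light $g$-vertices that these pairs do not separate have a light common neighbor. So Lemma~\ref{lem:hansel} applies with $p=\Delta^2+1$. It gives at least $n\log n-O(n\log\log n)$ edges between heavy $d$-vertices and light $g$-vertices. The same bound holds for the edges between heavy $g$-vertices and light $d$-vertices, and these two edge sets are disjoint.
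\end{proof}

\begin{example}\label{eg:cegar}
Half of the dyadic schedule suffices for ordinary progress. Take $A_t=D(t)$, $B_1=\{0\}$, and $B_t=E(t-1)$ for $t\ge2$. Given $1\le u<t$, choose $j\in E(t-1)$ with $u\in D(j)$. Then (P1) holds with $k=u$, and (P2) holds with $k=t$.

Consider Cartesian abstraction~\cite[Section~4.1]{tups}. Here $X$ consists of finite sets of states and $Y$ of finite sets of predicates. The value $L(x,y)$ is $1$ if a conjunction of predicates from $y$ is a safe inductive invariant of the system restricted to $x$, and $-1$ otherwise. Suppose each $\gamma_j$ has at most $c$ predicates. Then the abstraction in round $t\ge2$ has at most $c\log t$ predicates. Houdini~\cite{houdini} refutes an insufficient abstraction with at most two states per predicate and one bad state. So refinement receives $O(c\log^2n)$ states per round, on average over $n$ rounds. Under the accumulation of~\cite{tups}, the predicate set or the state set grows at least linearly.
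\qed
\end{example}

\subsection{Termination}

The procedure cannot terminate if $0$ lies strictly inside the duality gap~\cite[Theorem~2.10]{tups}. For our schedules, the same obstruction on subsemilattices is the only one.

\begin{theorem}\label{thm:termination}
Let $L$ be bimonotone and let the schedule have infinitely many full rounds. An infinite run exists if and only if there are nonempty subsemilattices $X'\subseteq X$ and $Y'\subseteq Y$ with
\[
  \sup_{y\in Y'}\inf_{x\in X'}L(x,y)<0<\inf_{x\in X'}\sup_{y\in Y'}L(x,y).
\]
Moreover, a run is finite if all its $\gamma_j$ lie in a subsemilattice without infinite ascending chains.
\end{theorem}
\begin{proof}
The inequalities say that each element of $X'$ or $Y'$ is beaten by an element of the other set. In that case we can start in $Y'$ and answer within these sets forever.

Conversely, let $X'$ and $Y'$ be generated by the $\delta_k$ and the $\gamma_j$ of an infinite run. Each $y\in Y'$ is below $\beta_t$ for a sufficiently late full round $t$, so $\delta_t$ beats $y$. The same argument applies to each $x\in X'$, which gives the inequalities.

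If this $Y'$ had a greatest element, some $x\in X'$ would beat it and hence all of $Y'$. But some element of $Y'$ beats $x$. So $Y'$ has no greatest element and, being a semilattice, has an infinite ascending chain.
\end{proof}

The criterion does not mention the schedule, so it applies equally to full accumulation and to the schedules of Theorems~\ref{thm:loglog} and~\ref{thm:dyadic}. The stratified solvers of~\cite[Theorems~2.12 and~2.13]{tups} never answer above the layer of a positive witness. Their answers therefore satisfy the last hypothesis, and for bimonotone Lagrangians both termination theorems carry over to our schedules.

A sparse schedule can take more rounds than full accumulation, so we next compare total costs. We allow any \emph{black-box procedure}. It receives $\gamma_0$, which counts as an answer, and calls the solvers in any order on joins of nonempty sets of answers already received. It pays the size of the set for each call, and stops when a solver reports a witness. It may be adaptive and randomized, and may evaluate $L$ and compare elements for free.

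Call the solvers \emph{$(N,h)$-bounded} if, in every interaction, the answers in $Y$ take at most $N$ values, and every chain of joins of these values has at most $h$ elements. For instance, suppose the layers are finite and $\gamma_0$ and a positive witness lie in $Y_{\le l}$. Then stratification gives $(N,N)$-bounded solvers with $N=|Y_{\le l}|$.

\begin{theorem}\label{thm:termcost}
Let $N,h\ge3$. The least worst-case cost of a black-box procedure, over bimonotone Lagrangians with $(N,h)$-bounded solvers, is $\Theta(\min(N\log N,h^2))$. One deterministic procedure attains the upper bound without knowing $N$ or $h$.
\end{theorem}
\begin{proof}
The dyadic schedule stops within $N$ rounds, at cost $O(N\log N)$. Accumulation on $Y$ produces a strictly increasing chain of candidates, so it stops within $h$ rounds, at cost $O(h^2)$. Run both, always executing the pending call of the one whose cost, including that call, is smaller. The total is at most twice the smaller of the two bounds.

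For the lower bound, let $Y$ consist of the nonzero subspaces of $\mathbb Q^{h-1}$, ordered by inclusion, and an additional top element $\top$. Let $X$ consist of the finite nonempty sets of nonzero subspaces, with union as join. Put $L(x,y)=-1$ if $y\ne\top$ and $y$ is contained in a member of $x$, and $L(x,y)=1$ otherwise. This Lagrangian is bimonotone, and its only witness is $\top$.

Let $F_d$ be the span of the first $d$ unit vectors, and let $\gamma_0=F_1$. The dual solver answers $\beta\ne\top$ with $\{\beta\}$. The primal solver keeps a counter $d$, initially $1$, and a set of \emph{known} lines in $F_d$, initially $\{F_1\}$. On input $\alpha$ it uses the first applicable rule:
\begin{enumerate}
\item If some known line is contained in no member of $\alpha$, return it.
\item If $N-1$ lines are known, or $F_{h-1}\in\alpha$, return $\top$.
\item Increment $d$ if $F_d\in\alpha$. Then create and return a line in $F_d$ that lies in no proper subspace of $F_d$ spanned by known lines.
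\end{enumerate}
The line in rule~3 exists because $\mathbb Q$ is infinite. It is a valid answer because the members of $\alpha$ are among the subspaces avoided. These solvers are $(N,h)$-bounded.

The procedure cannot stop before rule~2 is used, so consider the cost up to its first use. If $d$ is the counter at that time, the dual solver has been called on $F_1,\dots,F_{d-1}$, at cost at least $d(d-1)/2$. If $F_{h-1}\in\alpha$, then $d=h-1$ and we are done. So assume that $M=N-1$ lines are known.

For each dual call $c$, let $S_c$ be the set of lines it joins. Let $T_c$ be the set of lines created by primal calls that join the answer of $c$. These sets are disjoint, and $\sum_c(|S_c|+|T_c|)$ is at most the cost. The \emph{stage} of a line is the counter value at its creation. We claim that any two lines $v,v'$ of the same stage $i$ are separated.

Let $v'$ be the later one, created on input $\alpha$. That call did not increment the counter, so $F_i\notin\alpha$. Rule~1 did not apply, so $v$ lies in a member $G$ of $\alpha$, and $G$ is the span of $S_c$ for some $c$ with $v'\in T_c$. Suppose $v\notin S_c$. Take a minimal dependent subset of $S_c\cup\{v\}$ that contains $v$. Its newest line has stage $i$ and lies in the span of its other lines. By rule~3 that span is $F_i$. It is contained in $G$, so $G=F_i$, a contradiction. Hence $v\in S_c$, which proves the claim.

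Lemma~\ref{lem:hansel} now shows that the cost is at least $M\log(M/d)$. If $d\le M^{2/3}$, this is at least $\frac13M\log M$. Otherwise $d(d-1)/2=\Omega(M^{4/3})$. In both cases the cost is $\Omega(N\log N)$.
\end{proof}

\section{Progress with Bounded Storage}\label{sec:storage}

The schedules above have small amortized cost, but they keep all answers for use in occasional large calls. This section asks how many answers can be discarded for good. We fix a horizon $n$ and consider only the first $n$ rounds.

\begin{definition}[Storage and repetition]
For $0\le t\le n$, let $R_t$ be the set of $j\le t$ such that $j\in A_u\cup B_u$ for some $u\in[t+1,n]$. The \emph{storage} of the schedule is $\max_t|R_t|$. A completed round $t$ is a \emph{repetition} if $(\delta_t,\gamma_t)=(\delta_u,\gamma_u)$ for some $1\le u<t$.
\qed
\end{definition}

With storage $m$, every call joins at most $m+1$ answers. Strong progress excludes repetitions altogether. Here we only ask for them to be rare.

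\subsection{Deterministic Schedules}

For deterministic schedules, allowing even half of the rounds to be repetitions saves only a constant factor of storage.

\begin{theorem}\label{thm:detstorage}
Some schedule with storage $O(\sqrt n)$ has no repetition on any bimonotone Lagrangian. Every schedule with storage $m$ has a run of $n$ rounds, on some bimonotone Lagrangian, in which all but $O(m\sqrt n)$ rounds are repetitions.
\end{theorem}
\begin{proof}
Let $b=\lceil\sqrt n\rceil$. Let $B_t$ consist of the multiples of $b$ in $[0,t-1]$ and all indices from the last of them to $t-1$. Let $A_t=(B_t\cup\{t\})\setminus\{0\}$. The storage is $O(\sqrt n)$. For $1\le u<t$ there is $j\in B_t$ with $u\in A_j$, namely $u$ itself or the next multiple of $b$. So $\delta_u\ne\delta_t$ by Lemma~\ref{lem:sep}.

For the second claim we may assume $m\le\sqrt n$. Now let $b=\lceil m\sqrt n\rceil$, and cut $[1,n]$ into blocks of length $b$, the last possibly shorter. Let $Z$ be the union of the $R_e$ over the multiples $e$ of $b$ in $[0,n-1]$. Let $Z'$ be the union of $Z$ and the sets $A_z\cup B_z$ for $z\in Z\setminus\{0\}$. Then $|Z'|\le\lceil n/b\rceil m(m+1)$. Give each $t\in Z'$ a label $c(t)$ of its own, and label every other index by its position in its block. This uses $O(m\sqrt n)$ labels.

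Define a relation on labels by putting $c(t)\succ c(j)$ whenever $j\in(A_t\cup B_t)\setminus\{t\}$. We show that it is asymmetric. Otherwise there are such pairs $(t,j)$ and $(t',j')$, possibly equal, with $c(t')=c(j)$ and $c(j')=c(t)$. If $j\in Z$, then $t'=j$, so $j'\in Z'$ and $j'=t$. This contradicts $j'<t'=j<t$. So $j\notin Z$, and likewise $j'\notin Z$. Hence $j$ precedes $t$ within one block, and $j'$ precedes $t'$ within one block. This is impossible, because equal labels have equal positions.

Let $X=Y$ be the nonempty sets of labels under union. Put $L(S,T)=-1$ if some $a\in S$ satisfies $a\succ a'$ for all $a'\in T$, and $L(S,T)=1$ otherwise. This Lagrangian is bimonotone. Take $\delta_t=\{c(t)\}$ and $\gamma_t=\{c(t)\}$. Then $\delta_t$ beats $\beta_t$ by definition, and $\gamma_t$ beats $\alpha_t$ by asymmetry. Every round whose label has occurred before is a repetition.
\end{proof}

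\subsection{Random Schedules}

The solvers in the last proof know which answers will be kept. A \emph{random schedule} is drawn in advance, independently of the Lagrangian and the solvers. The solvers may be randomized and may depend on all calls made so far, but they do not see the rest of the schedule. The storage of a random schedule is its maximum over all outcomes.

\begin{theorem}\label{thm:randstorage}
Let $n\ge2$, $0<\varepsilon<1$ and $r=\lceil\log n\rceil$.
\begin{enumerate}
\item[(a)] There is a random schedule with storage at most $r\lceil r/\varepsilon\rceil+1$ whose expected number of repetitions is at most $\varepsilon n$, for every bimonotone Lagrangian and all solvers.
\item[(b)] If $n$ is sufficiently large and $n^{-1/5}\le\varepsilon\le1/2000$, every random schedule with this bound on repetitions has storage $\Omega(\varepsilon^{-1}\log^2n)$.
\end{enumerate}
\end{theorem}
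\begin{proof}
Part (b) is proved in Appendix~\ref{sec:appx}. For (a), let $s=\lceil r/\varepsilon\rceil$. A \emph{dyadic interval} has the form $[a2^l+1,(a+1)2^l]$. For each dyadic interval $I\subseteq[1,2^r]$ of length at least two, let $I^-$ and $I^+$ be its left and right halves. Let $S_I$ be the set of values of $s$ uniform draws from $I^-$. All draws, for all intervals, are independent. Put
\[
  B_t:=\{t-1\}\cup\bigcup_{I:\;t\in I^+}S_I,\qquad A_t:=(B_t\cup\{t\})\setminus\{0\}.
\]
Each member of $R_t$ other than $t$ lies in $S_I$ for some $I$ containing $t$. So the storage is at most $rs+1$.

Say that round $i$ \emph{dominates} round $j$ if $\delta_i$ beats $\gamma_j$ and $\gamma_i$ beats $\delta_j$. This relation is asymmetric and depends only on the answers of the two rounds. By~\eqref{eq:mono}, a completed round in $I^+$ dominates every member of $S_I$.

Charge a repetition $t$ to the latest earlier round $u$ with the same pair of answers. No round is charged twice. If $I$ is the smallest dyadic interval containing $u$ and $t$, then $u\in I^-$ and $t\in I^+$, so $u$ also dominates every member of $S_I$. Let $K_I$ be the number of rounds in $I^-$ that dominate every member of $S_I$, with $K_I=0$ if the run does not complete $I^-$. The number of repetitions is then at most $\sum_IK_I$.

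The run up to the end of $I^-$ is independent of $S_I$, so condition on it. Among $s+1$ independent uniform draws from $I^-$, at most one dominates all the others. By symmetry, the first does so with probability at most $1/(s+1)$. Hence $\mathbb E K_I\le|I^-|/(s+1)$. For each of the $r$ lengths, the left halves have total size $2^{r-1}<n$. The expected number of repetitions is therefore at most $rn/(s+1)\le\varepsilon n$.
\end{proof}

\section{Related Work and Concluding Remarks}\label{sec:related}

The framework, the notion of progress and the stratified termination theorems are due to Tsukada et al.~\cite{tups}, with stratification going back to Jhala and McMillan~\cite{jm}. Subsequent work applies the framework to quantified SMT algorithms~\cite{bocevska} and reinterprets its game for fixed-point logic~\cite{ku}. Non-repetition by full accumulation is also the standard argument in counterexample-guided QBF solving~\cite{janota}. We know of no earlier characterization of the schedules that guarantee progress, or of their optimal cost or storage.

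Another line of work bounds the number of rounds under structural assumptions. Fabia\'nski et al.~\cite{fpst} analyze candidate--witness loops through ladders and semi-ladders, and Assos et al.~\cite{assos} analyze a double oracle algorithm through the threshold and Littlestone dimensions. Those algorithms retain all past answers on at least one side. Theorem~\ref{thm:termination} is an elementary semilattice analogue of the characterizations of the hereditary minimax property by Hanneke, Livni and Moran~\cite{hlm} and Holzman~\cite{holzman}.

The combinatorial tools in Sections~\ref{sec:progress} and~\ref{sec:strong} are classical. The bounds $n\log n$ and $n\log\log n$ for two and three hops on a path are due to Alon and Schieber~\cite{as}; see also~\cite{bts} and the survey~\cite{rask}. The dyadic decomposition is that of~\cite{bs}, and the random deletion argument is the usual proof of Hansel's lemma~\cite{hansel}. Lemma~\ref{lem:sep} is what makes these tools apply to progress in both directions.

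The symmetry step in Theorem~\ref{thm:randstorage}(a) is the idea behind the sampling lemma of G\"artner and Welzl~\cite{gw}. Cai~\cite{cai} uses small random samples against an opponent's certificates in his proof of $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. Pools maintained at several time scales appear in memory-bounded online learning~\cite{pr}. The labels in the proof of Theorem~\ref{thm:detstorage} can be read as bounded time-stamps~\cite{il} for a schedule known in advance.

Two questions remain. The lower bounds in Theorems~\ref{thm:loglog}, \ref{thm:dyadic}, \ref{thm:detstorage} and~\ref{thm:randstorage} concern schedules that do not inspect the answers, and we do not know how much adaptivity can save there. Also, we have not implemented the schedules. Whether they save time depends on the size of real answers and on how much an incremental solver gains from queries that only grow.

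\begin{thebibliography}{99}

\bibitem{as} N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University, 1987.

\bibitem{assos} A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. COLT 2023. arXiv:2307.01689.

\bibitem{bs} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms} 1(4), 1980.

\bibitem{bocevska} I. Bocevska, T. Tsukada, H. Unno, O. Padon, and S. Shoham. Lagrangian-based duality for quantified SMT algorithms. CAV 2026, Part II, 75--96.

\bibitem{bts} H. L. Bodlaender, G. Tel, and N. Santoro. Trade-offs in non-reversing diameter. \emph{Nordic J. Computing} 1(1), 1994.

\bibitem{cai} J.-Y. Cai. $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. \emph{J. Comput. Syst. Sci.} 73(1), 2007.

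\bibitem{cegar} E. M. Clarke, O. Grumberg, S. Jha, Y. Lu, and H. Veith. Counterexample-guided abstraction refinement. CAV 2000.

\bibitem{fpst} G. Fabia\'nski, M. Pilipczuk, S. Siebertz, and S. Toru\'nczyk. Progressive algorithms for domination and independence. STACS 2019. arXiv:1811.06799.

\bibitem{houdini} C. Flanagan and K. R. M. Leino. Houdini, an annotation assistant for ESC/Java. FME 2001.

\bibitem{ice} P. Garg, C. L\"oding, P. Madhusudan, and D. Neider. ICE: A robust framework for learning invariants. CAV 2014.

\bibitem{gw} B. G\"artner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25(4), 2001.

\bibitem{hlm} S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT 2021. arXiv:2102.01646.

\bibitem{hansel} G. Hansel. Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables. \emph{C. R. Acad. Sci. Paris} 258, 1964.

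\bibitem{holzman} R. Holzman. The minimax property in infinite two-person win-lose games. arXiv:2310.19314, 2023.

\bibitem{il} A. Israeli and M. Li. Bounded time-stamps. \emph{Distributed Computing} 6(4), 1993.

\bibitem{janota} M. Janota, W. Klieber, J. Marques-Silva, and E. Clarke. Solving QBF with counterexample guided refinement. SAT 2012.

\bibitem{jm} R. Jhala and K. L. McMillan. A practical and complete approach to predicate refinement. TACAS 2006.

\bibitem{ku} S. Kura and H. Unno. Solving first-order fixed-point logics via a least-to-greatest transformation based on game semantics. \emph{Proc. ACM Program. Lang.} 11(POPL), 2027. arXiv:2607.10650.

\bibitem{pdh} O. Padon, J. R. Wilcox, J. R. Koenig, K. L. McMillan, and A. Aiken. Induction duality: Primal-dual search for invariants. \emph{Proc. ACM Program. Lang.} 6(POPL), 2022.

\bibitem{pr} B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS 2023.

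\bibitem{rask} S. Raskhodnikova. Transitive-closure spanners: A survey. In \emph{Property Testing}, LNCS 6390, 2010.

\bibitem{tups} T. Tsukada, H. Unno, O. Padon, and S. Shoham. A primal-dual perspective on program verification algorithms. \emph{Proc. ACM Program. Lang.} 9(POPL), 2025. Extended version: arXiv:2501.01512.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:randstorage}(b)}\label{sec:appx}

First let $n=2^r$ be large and let $1\le m\le n^{1/4}$. Let $\Lambda$ be the set of multiples of $10$ between $r/2$ and $r$, and let $g=|\Lambda|=\Theta(\log n)$. We construct a bimonotone Lagrangian and randomized solvers, depending only on $n$ and $m$, such that every fixed schedule with storage at most $m$ has at least
\begin{equation}\label{eq:goal}
  \frac{n}{960}\,\min\Bigl(1,\frac{g^2}{m}\Bigr)
\end{equation}
repetitions in expectation. By averaging, the same bound holds for random schedules.

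This implies the theorem. For a general horizon, apply it to the largest power of two not exceeding the horizon, which loses at most a factor of two. Since $1920\,\varepsilon<1$, it forces $m\ge g^2/(1920\,\varepsilon)$. If $m$ is too large for~\eqref{eq:goal} to apply, then $m=\Omega(n^{1/4})$, which suffices because $\varepsilon\ge n^{-1/5}$.

\subsection*{The Lagrangian}

Take disjoint countably infinite sets $\mathcal U$ and $\mathcal V$. For each pair in $\mathcal U\times\mathcal V$, declare that one of its two points \emph{defeats} the other. Do so in such a way that every finite pattern of wins and losses against one side is realized by infinitely many points of the other side. Independent fair coins achieve this with probability one; fix such an outcome.

Let $X$ and $Y$ be the finite nonempty subsets of $\mathcal U$ and $\mathcal V$, under union. Put $L(S,T)=-1$ if some point of $S$ defeats every point of $T$, and $L(S,T)=1$ otherwise. This Lagrangian is bimonotone. On either side, a singleton is a valid answer if its point defeats every point of the candidate. All answers, and $\gamma_0$, will be singletons, which we identify with points.

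\subsection*{The solvers}

Choose a power of two $q$ with $30\max(g,m/g)\le q<60\max(g,m/g)$. A \emph{block} is a dyadic interval in $[1,n]$ of length $2^l$ with $l\in\Lambda$. Independently for each block $I$, cut its first quarter into $q$ equal intervals and choose one uniformly. This is the \emph{source} $W_I$. The \emph{target} is its translate $W'_I=W_I+|I|/2$. Since $qm=o(\sqrt n)$, we have $|W_I|=|I|/(4q)\ge2m$ for large $n$.

A block is \emph{active} if it is disjoint from the source and the target of every block that strictly contains it. Blocks are nested or disjoint, so the sources and targets of active blocks are pairwise disjoint.

Let $I$ be active and $i\in W_I$. Each of the two points returned in round $i$ becomes \emph{shielded} when $W_I$ ends. It loses its shield as soon as it occurs in a candidate or round $i+|I|/2$ begins. In round $i+|I|/2$, each solver repeats its answer from round $i$ if that answer is valid. In all other cases a solver returns a new point. Among the opposite points seen so far, the new point loses to the shielded ones and defeats the rest.

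A candidate never contains a shielded point, so all answers are valid and the run lasts $n$ rounds. The solvers use only their own coins and the calls made so far. A point first returned in round $o$ can be returned again only in round $o+|J|/2$, where $J$ is active and $o\in W_J$.

\subsection*{Good blocks yield repetitions}

Fix a schedule with storage at most $m$. For $j\in[1,n]$, let $\lambda_j$ be the largest value of $u-j$ with $u\le n$ and $j\in A_u\cup B_u$. Call a block $I$ \emph{good} if the following conditions hold.
\begin{enumerate}
\item[(G1)] $I$ is active.
\item[(G2)] $\lambda_j<|I|/4$ for all $j\in W_I$.
\item[(G3)] For every block $J\supsetneq I$ and every $j\in W_J$, neither the first round $u$ after $W_J$ with $j\in A_u$ nor the first with $j\in B_u$ lies in $I$.
\end{enumerate}

\begin{lemma}\label{lem:good}
If $I$ is good, then $W'_I$ contains at least $|I|/(8q)$ repetitions.
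\end{lemma}
\begin{proof}
Let $e=\max W_I$. At least $|W_I|-m\ge|I|/(8q)$ indices $i\in W_I$ lie outside $R_e$. We show that $t=i+|I|/2$ is a repetition for each of them. Since $i\notin R_e$, both points of round $i$ stay shielded until round $t$ begins.

Consider the two calls of round $t$ in order. Let $a$ be the point that the solver wants to repeat. Let $b$ be a point of the candidate, included through index $j$ and first returned in round $o$ (with $o=0$ for $\gamma_0$). Then $o<t$; for the second call this uses $\delta_t=\delta_i$, established for the first. We show that $a$ defeats $b$.

If $o>e$, then $a$ was shielded when $b$ was chosen, so $a$ defeats $b$.

If $o\in W_I$, then $t-o\ge|I|/4$, so $j\ne o$ by (G2). Hence $j=o+|I|/2$. The second return of $b$ precedes the current call, so its first return preceded that of $a$. When $a$ was chosen, $W_I$ had not ended, so $b$ was not shielded. Thus $a$ defeats $b$.

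If $o<\min W_I$, then $a$ defeats $b$ unless $b$ was shielded when $a$ was chosen. Suppose it was. Then $o\in W_J$ for an active block $J\ne I$, and $o<i<o+|J|/2$, so $i\in J$. As $J$ is active and meets $W_I$, it is not strictly contained in $I$. So $J\supsetneq I$. The point $b$ loses its shield in some round of $[i,t]\subseteq I$. By (G1), round $o+|J|/2$ lies outside $I$, and hence after it. So the shield is lost through the first use of index $o$ on that side after $W_J$. This contradicts (G3).
\end{proof}

\subsection*{Many blocks are good}

Let $\nu(x)$ be the number of $j\in[1,n]$ with $\lambda_j\ge x$. We have $\sum_j\lambda_j\le\sum_{t=1}^n|R_t|\le mn$. Summing a geometric series for each $j$ gives, for every $\rho>0$,
\begin{equation}\label{eq:life}
  \sum_{l\in\Lambda}2^l\,\nu(\rho2^l)\;\le\;\frac{2mn}{\rho}.
\end{equation}
Let $\pi_l$ be the expected fraction of the $n/2^l$ blocks of length $2^l$ that are not good. We bound the contribution of each condition to $\sum_{l\in\Lambda}\pi_l$. Below, $d$ is a positive multiple of $10$ with $l+d\in\Lambda$, and $J$ is a block of length $2^{l+d}$.

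\emph{Failure of (G1).} The block $J$ contains $2^d$ blocks of length $2^l$. Its source and its target each meet at most $1+2^d/(4q)$ of them. So the failing fraction is at most $2\sum_d2^{-d}+g/(2q)$ for each $l$.

\emph{Failure of (G2).} An index lies in the source of its block of a given length with probability at most $1/q$. So the expected failing fraction is at most $2^l\nu(2^l/4)/(qn)$. By~\eqref{eq:life}, these terms sum over $l$ to at most $8m/q$.

\emph{Failure of (G3).} The $2^{l+d/2}$ rounds that follow $W_J$ meet at most $2^{d/2}+1$ blocks of length $2^l$. This is a fraction at most $2\cdot2^{-d/2}$ of those in $J$. Any other failure caused by $J$ comes from an index $j\in W_J$ with $\lambda_j\ge2^{l+d/2}$, and each such index affects at most two blocks of length $2^l$. The expected fraction of these failures is at most $2\cdot2^l\nu(2^{l+d/2})/(qn)$. For fixed $d$, these terms sum over $l$ to at most $4m2^{-d/2}/q$, by~\eqref{eq:life}.

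Since $\sum_d2^{-d}\le1/1023$ and $\sum_d2^{-d/2}\le1/31$, the choice of $q$ gives
\[
  \sum_{l\in\Lambda}\pi_l\;\le\;\frac{g}{10}+\frac{g^2}{2q}+\frac{9m}{q}\;\le\;\frac{g}{10}+\frac{g}{60}+\frac{3g}{10}\;\le\;\frac g2 .
\]
The targets of good blocks are disjoint. By Lemma~\ref{lem:good}, the expected number of repetitions is therefore at least
\[
  \sum_{l\in\Lambda}(1-\pi_l)\,\frac{n}{8q}\;\ge\;\frac{gn}{16q}\;\ge\;\frac{n}{960}\,\min\Bigl(1,\frac{g^2}{m}\Bigr),
\]
which is~\eqref{eq:goal}.
\qed

\end{document}
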